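# Quadratic error of the conditional quantile for Gaussian functional data: how many responses can be missing?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $n$ Gaussian curves with a known law, whose covariance eigenvalues are of order $k^{-a}$, $a>1$. We may choose $m$ of them and obtain their responses; the other responses stay missing. The responses lie in $[0,1]$ and have conditional densities bounded above and below. At almost every target curve, a $\beta$-smooth conditional distribution function and a $\beta$-smooth conditional quantile, $\beta>1$, both have minimax quadratic error of order $(\log n)^{-\beta(a-1)}$ when $m=n$. We ask how small $m$ can be without losing this rate. For the distribution function we find the minimax order for every $m$, and the answer is $m\asymp(\log n)^{a\beta-1}$. When only the quantile is assumed smooth, a power of $\log n$ still suffices for $\beta\le2$. For $\beta>2$ the required number becomes $\exp\{(\log n)^{1-2/\beta+o(1)}\}$, even if the responses are chosen sequentially.

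**M.S.C. 2010:** Primary: 62G05, 62G08, 62G20; Secondary: 62C20, 62K05.

**Key words:** conditional quantile; functional variable; missing at random; minimax quadratic error; optimal design.

## 1 Introduction

Conditional quantiles are a standard tool for predicting a real response from a curve. In spectrometry, for example, the curves are cheap while each response requires a chemical analysis. Most responses are then missing because the experimenter has decided not to measure them.

For a finite-dimensional covariate with a regular design, Stone [20] found the optimal pointwise rate for a smooth conditional mean. Chaudhuri [7] obtained the same rate for a smooth conditional quantile. In both cases the number of responses in the smoothing window is of the order of the reciprocal of the quadratic error.

For functional covariates, Ferraty et al. [11] studied kernel estimators of the conditional distribution and its quantiles. Minimax bounds, typically logarithmic, were proved by Mas [15], Chagny and Roche [6] and Meister [17]. Local linear estimators were developed in [2], [3] and [12], and local polynomial estimators by Jirak et al. [13]. Recently, Liu [14] determined the integrated minimax error for Lipschitz maps of Gaussian curves under nonadaptive designs.

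Efromovich [9] treated regression on a real covariate with responses missing at random. Yan et al. [21] optimized subsampling probabilities in functional linear quantile regression. Our starting point is the paper of Bouabsa [5]. It considers functional covariates with missing responses, and states the same quadratic error for the conditional quantile as for the conditional distribution function. Its application is motivated by the cost of chemical analyses.

These two features suggest a question that, to our knowledge, has not been asked. *If we choose which responses are missing, how many must be kept in order to retain the full-sample quadratic error, and is this number the same for the quantile as for the distribution function?*

We answer it for Gaussian curves with a known, polynomially decaying spectrum, under hypotheses (H1)–(H3) below. Each of the two objects is assumed to be $\beta$-smooth in the curve. Their full-sample errors have the same order. Up to $\beta=2$, the range of local linear methods, both need only a power of $\log n$ responses. Beyond $\beta=2$, the quantile needs more than every such power, and the distribution function does not.

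Several of our tools have precedents. The link between an optimal design and the absolute sum of the weights goes back to Elfving [10], and our pruning of mixed differences follows Smolyak [19]. Polynomial approximation of Lipschitz functions in high dimension is used in [1], [4] and [14]. Liu [14] also proves a lower bound with a random function of about $\log n$ coordinates. Hiding a signal in the correlation of two random perturbations is a device used by Robins et al. [18].

Section 2 gives the model, the hypotheses and the estimators. Section 3 contains the results and their proofs. Section 4 specializes them to Brownian motion, and Section 5 concludes.

## 2 Model estimation

### 2.1 The conditional quantile with a budget of responses

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$, where $X$ has law $\mu$ on a separable Hilbert space $\mathcal F$ with orthonormal basis $(e_k)$. Fix $\alpha,y_0\in(0,1)$ and a target curve $x=\sum x_ke_k$. Put
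$$F^z(y)=\mathbb P(Y\le y\mid X=z),\qquad t_\alpha(z)=\inf\{y:F^z(y)\ge\alpha\}.$$

A *procedure with budget $m$* sees all the curves, requests at most $m$ responses, and returns an estimate. Each request may depend on the curves, on the responses already obtained, and on independent randomization. Write $\delta_i=1$ if $Y_i$ is requested and $\delta_i=0$ otherwise. Our lower bounds cover all such procedures. In our upper bounds, $(\delta_i)$ is independent of $(Y_i)$ given the curves.

Fix $\beta>1$ and let $q$ be the largest integer strictly below $\beta$. Let $\mathcal C^\beta(L)$ be the set of $q$ times Fréchet differentiable functions $f:\mathcal F\to\mathbb R$ such that, in operator norm and for all $z,z'$,
$$\|D^jf(z)\|\le L\quad(1\le j\le q),\qquad \|D^qf(z)-D^qf(z')\|\le L\|z-z'\|^{\beta-q}.$$

We use the following hypotheses.

**(H1)** $X=\sum_k\sqrt{\lambda_k}\,\xi_ke_k$, where the $\xi_k$ are independent $N(0,1)$, the sequence $(\lambda_k)$ is nonincreasing, and $\lambda_k\asymp k^{-a}$ for some $a>1$. The law $\mu$ is known.

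**(H2)** $\sum_{N<k\le2N}x_k^2\asymp N^{1-a}$ as $N\to\infty$.

**(H3)** For every $z$, the law $F^z$ is carried by $[0,1]$ and has a density between $f_0$ and $f_1$ there, where $0<f_0<1<f_1$.

**(H4)** The function $z\mapsto t_\alpha(z)$ belongs to $\mathcal C^\beta(L)$.

**(H5)** For every $y$, the function $z\mapsto F^z(y)$ belongs to $\mathcal C^\beta(L)$.

The two minimax quadratic errors are
$$R_Q(n,m)=\inf\sup_{\text{(H3),(H4)}}\mathbb E\big[\widehat t-t_\alpha(x)\big]^2,\qquad R_F(n,m)=\inf\sup_{\text{(H3),(H5)}}\mathbb E\big[\widehat F-F^x(y_0)\big]^2,$$
where the infima run over procedures with budget $m$.

**Remark 2.1.** By the strong law of large numbers, (H2) holds for $\mu$-almost every $x$. Hypotheses (H4) and (H5) are alternatives: each puts the smoothness on the object being estimated. Under (H4), the conditional density may vary freely with the curve within the bounds of (H3).

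Throughout, (H1) and (H2) are in force and $n$ is sufficiently large. Positive constants $c,C$, and those implicit in $\asymp$, depend only on $\mu,x,\alpha,y_0,\beta,L,f_0,f_1$. We set
$$\ell=\log n,\qquad h=\ell^{-(a-1)/2},\qquad r_n=h^{2\beta},\qquad \Omega(\eta)=h^\beta+\eta+\big(\eta/\sqrt\ell\,\big)^{1-1/a}.$$
Direct substitution gives, for every real $K\ge1$,
$$\Omega(\eta_K)^2\asymp r_n\max\Big\{1,\frac{\ell^{1-2/\beta}}K\Big\}^{\beta(1-1/a)},\qquad\text{where }\eta_K=\frac{h^\beta}{\sqrt\ell\,K^{\beta/2}}.\tag{2.1}$$

### 2.2 The estimators

**Extrapolation.** Given $\eta\in(0,1]$, let $\varepsilon$ be the point of $[h^\beta,h]$ nearest to $(\eta/\sqrt\ell)^{1-1/a}$. Put $\varepsilon_j=h\,2^{-j(a-1)/2}$, and let $J\ge0$ be the least integer with $\varepsilon_J\le\varepsilon$. Let $d_0=\lfloor c_0\ell\rfloor$, where $c_0$ is fixed in Lemma 3.5. Define
$$V_0=-\sqrt{\lambda_{d_0}}\sum_{k\le d_0}\xi_ke_k,\qquad V_j=\sum_{2^{j-1}d_0<k\le2^jd_0}(x_k-\sqrt{\lambda_k}\,\xi_k)e_k\quad(j\ge1),$$
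$$Z(u)=x-\sum_{j\ge0}V_j+\sum_{j=0}^Ju_jV_j,\qquad u\in\mathbb R^{J+1}.$$

Let $B_j=\lceil4q\,2^{j/2}\rceil$, and let $\Delta_j$ be the forward difference in $u_j$ with step $1/B_j$. For a multi-index $\kappa=(\kappa_0,\dots,\kappa_J)$, put $b_\kappa=\prod_j\binom{B_j}{\kappa_j}$ and $\Delta^\kappa=\prod_j\Delta_j^{\kappa_j}$. Let $\mathcal K$ consist of all $\kappa$ with $|\kappa|\le1$, together with those satisfying
$$2\le|\kappa|\le q,\qquad \sum_jj\kappa_j\le(1-1/\beta)J.$$
Expanding the differences defines real weights $\gamma_s$ and Gaussian measures $\nu_s$ through
$$\sum_{\kappa\in\mathcal K}b_\kappa\,\Delta^\kappa\big[\mathbb Ef(Z(\cdot))\big](0)=\sum_{s=1}^S\gamma_s\int f\,d\nu_s.\tag{2.2}$$
Each $\nu_s$ is the law of $Z(\kappa_0/B_0,\dots,\kappa_J/B_J)$ for some $|\kappa|\le q$. Hence $S\le(J+2)^q\le C(\log\ell)^q$. We write $A=\sum_s|\gamma_s|$.

**Choice of the responses.** To sample from a list of $M\le n^{1/10}$ of these measures, with repetitions allowed, form $M$ disjoint groups of $\lfloor n/M\rfloor$ curves. In the group assigned to $\nu$, mark each $X_i$ independently with probability
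$$\min\Big\{1,\ n^{-1/2}\frac{d\nu}{d\mu}(X_i)\Big\}.$$
Request the response of the first marked curve, or of the first curve if none is marked.

**The distribution function.** Take $M=\min(m,\lfloor n^{1/10}\rfloor)$ and $\eta=M^{-1/2}$. Draw $s_1,\dots,s_M$ independently with probabilities $|\gamma_s|/A$. Sample from $\nu_{s_1},\dots,\nu_{s_M}$, and denote the responses obtained by $Y'_j$. Put
$$\widehat F^x(y)=\frac AM\sum_{j=1}^M\operatorname{sign}(\gamma_{s_j})\,\mathbf 1\{Y'_j\le y\}.\tag{2.3}$$

**The quantile.** Take an integer $K$ with $2q\le K\le\ell$, and put $\eta=\eta_K$ and $N=\lceil\ell^{(a\beta+1)/(a-1)}\rceil$. Let $\mathcal P$ be the space of polynomials of degree at most $K$ in the first $N$ coordinates. Its dimension is at most $p=(N+1)^K$.

For each $s$, choose an $\eta$-net of the unit ball of $\mathcal P$ in $L^2(\nu_s)$, with at most $(3/\eta)^p$ elements. Truncate the values of its elements to $[0,1]$. Sample $M_K=\lceil\eta^{-4}p\log(3/\eta)\rceil$ pairs from $\nu_s$. Let $\widehat t_s$ minimize over the net the empirical mean of $\rho_\alpha(Y-f(X))$, where $\rho_\alpha(v)=v(\alpha-\mathbf 1\{v<0\})$. Put
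$$\widehat t_\alpha(x)=\sum_{s=1}^S\gamma_s\int\widehat t_s\,d\nu_s.\tag{2.4}$$

Both (2.3) and (2.4) are finally truncated to $[0,1]$, which can only reduce their errors.

## 3 Results

We first state the two theorems and deduce them from Lemmas 3.4–3.10, which are proved afterwards.

### 3.1 Main results: quadratic error convergence

**Theorem 3.1.** *Assume (H1), (H2) and $\beta>1$. For large $n$ and $3\le m\le n$,*
$$R_Q(n,m)\ge c\,r_n\max\Big\{1,\frac{\ell^{1-2/\beta}}{(\log\ell)^{1/\beta}\log m}\Big\}^{\beta(1-1/a)}.\tag{3.1}$$
*There is a constant $C_0$ such that, for large $n$ and $\ell^{C_0}\le m\le n$,*
$$R_Q(n,m)\le C\,r_n\max\Big\{1,\frac{\ell^{1-2/\beta}\log\ell}{\log m}\Big\}^{\beta(1-1/a)}.\tag{3.2}$$

*Proof.* The bound (3.1) follows from Lemma 3.10 and (2.1).

For (3.2), note that $\eta_K^{-2}\le\ell^{a\beta+1}$ when $K\le\ell$. The estimator (2.4) therefore uses $SM_K\le\ell^{C_1K}$ responses, for some constant $C_1\ge1$. Take $C_0=2qC_1$ and
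$$K=\Big\lfloor\frac{\log\min(m,n^{1/10})}{C_1\log\ell}\Big\rfloor.$$
Then $2q\le K\le\ell$, $K\asymp\log m/\log\ell$, and $SM_K\le\min(m,n^{1/10})$.

By Lemma 3.5, we may suppose that the selected curves have exactly the laws $\nu_s$. This changes the quadratic error by at most $n^{-1/10}=o(r_n)$. Minkowski's inequality and Lemmas 3.4 and 3.7 give
$$\big(\mathbb E[\widehat t_\alpha(x)-t_\alpha(x)]^2\big)^{1/2}\le\Big|\sum_s\gamma_s\int t_\alpha\,d\nu_s-t_\alpha(x)\Big|+CA\eta_K\le C\Omega(\eta_K).$$
Now apply (2.1). □

**Theorem 3.2.** *Assume (H1), (H2) and $\beta>1$. For large $n$ and $1\le m\le n$,*
$$R_F(n,m)\asymp\frac1m+\frac1{(m\log n)^{1-1/a}}+\frac1{(\log n)^{\beta(a-1)}}.\tag{3.3}$$
*The minimax quadratic error for $t_\alpha(x)$ under (H3) and (H5) has the same order. Moreover, $R_Q(n,m)\ge cR_F(n,m)$.*

*Proof.* The right side of (3.3) has the order of $\Omega(m^{-1/2})^2$, so Lemma 3.9 gives all the lower bounds.

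For the upper bounds use (2.3). By Lemma 3.5, applied given the indices $s_j$, we may again assume exact sampling. Then $\mathbb E\widehat F^x(y)=\sum_s\gamma_s\int F^z(y)\,d\nu_s(z)$.

On $[0,1]$, the function $\widehat F^x/A$ is a difference of two empirical distribution functions of $M$ independent, identically distributed variables. To see this, replace $Y_j'$ by $2$ whenever its weight has the other sign. By the Dvoretzky–Kiefer–Wolfowitz inequality [16], the uniform deviation of each exceeds $v$ with probability at most $2e^{-2Mv^2}$. Together with Lemma 3.4, this gives
$$\mathbb E\sup_{0\le y\le1}|\widehat F^x(y)-F^x(y)|^2\le C\Omega(M^{-1/2})^2+CA^2/M\le C\Omega(m^{-1/2})^2.$$
In the last step we used that either $M=m$ or $\Omega(M^{-1/2})\asymp h^\beta$.

Finally, let $\widetilde t=\inf\{y\in[0,1]:\widehat F^x(y)\ge\alpha\}$, with $\inf\emptyset=1$. By (H3),
$$|\widetilde t-t_\alpha(x)|\le f_0^{-1}\sup_{0\le y\le 1}|\widehat F^x(y)-F^x(y)|,$$
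whether or not $\widehat F^x$ is monotone. □

**Corollary 3.3.** *Assume (H1), (H2) and $\beta>1$. Then $R_Q(n,n)\asymp R_F(n,n)\asymp r_n$. For a sequence of budgets $m=m_n\le n$, the following hold as $n\to\infty$.*

1. *$R_F(n,m)=O(r_n)$ if and only if $m\ge c\,\ell^{a\beta-1}$ for some $c>0$.*
2. *If $\beta\le2$, then $R_Q(n,m)=O(r_n)$ whenever $m\ge\ell^{C_0}$.*
3. *If $\beta>2$, then $R_Q(n,m)=O(r_n)$ requires $\log m\ge c\,\ell^{1-2/\beta}(\log\ell)^{-1/\beta}$ for some $c>0$. It holds whenever $\log m\ge\ell^{1-2/\beta}\log\ell$.*

*Proof.* Compare (3.1), (3.2) and (3.3) with $r_n$. □

### 3.2 Lemmas for the upper bounds

**Lemma 3.4.** *For every $\eta\in(0,1]$ and $f\in\mathcal C^\beta(L)$,*
$$\Big|\sum_s\gamma_s\int f\,d\nu_s-f(x)\Big|+A\eta\le C\Omega(\eta).$$

*Proof.* By (H1), (H2) and the equivalence of Gaussian moments, $\mathbb E\|V_j\|^r\le C_r\varepsilon_j^r$ for every fixed $r\ge1$. Hence $W=\sum_{j\le J}\|V_j\|$ satisfies $\mathbb EW^\beta\le Ch^\beta$. With $\mathbf 1=(1,\dots,1)$, we also have
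$$|\mathbb Ef(Z(\mathbf 1))-f(x)|\le L\sum_{j>J}\mathbb E\|V_j\|\le C\varepsilon.$$

Write $f=T+R$, where $T$ is the Taylor polynomial of order $q$ at $Z(0)$. The function $T(Z(\cdot))$ is a polynomial of degree at most $q$. Expanding $\prod_j(I+\Delta_j)^{B_j}$ therefore gives
$$T(Z(\mathbf 1))=\sum_{|\kappa|\le q}b_\kappa\Delta^\kappa[T(Z(\cdot))](0).$$
On the ball of radius $W$ around $Z(0)$ we have $\|D^iR\|\le LW^{\beta-i}$ for $0\le i\le q$. A mixed difference is an average of the corresponding derivative, evaluated on the steps $V_j/B_j$. Since $b_\kappa\le\prod_jB_j^{\kappa_j}$, it follows that
$$\big|b_\kappa\Delta^\kappa[R(Z(\cdot))](0)\big|\le LW^{\beta-|\kappa|}\prod_j\|V_j\|^{\kappa_j}.$$
For each $i\le q$, these bounds sum over $|\kappa|=i$ to at most $LW^\beta$. Also $|R(Z(\mathbf 1))|\le LW^\beta$. Consequently the left side of (2.2), extended to all $|\kappa|\le q$, differs from $f(x)$ by at most $C(h^\beta+\varepsilon)\le C\varepsilon$.

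An omitted index has $|\kappa|\ge2$ and $\sum_jj\kappa_j>(1-1/\beta)J$. Its term is bounded in absolute value by
$$L\,\mathbb E\prod_j\|V_j\|^{\kappa_j}\le Ch^2(\varepsilon_J/h)^{1-1/\beta}\le Ch^{1+1/\beta}\varepsilon^{1-1/\beta}\le Ch^{1/\beta}\varepsilon,$$
because $\varepsilon\ge h^\beta$. There are at most $C(\log\ell)^q$ such terms, so the total error is still at most $C\varepsilon$.

Next,
$$A\le\sum_{\kappa\in\mathcal K}2^{|\kappa|}b_\kappa\le C2^{J/2}+C(J+2)^q2^{(1-1/\beta)J/2}\le C2^{J/2}\le C(h/\varepsilon)^{1/(a-1)}.$$
Put $\varepsilon_*=(\eta/\sqrt\ell)^{1-1/a}$. If $\varepsilon\ge\varepsilon_*$, the last bound gives $A\eta\le C\varepsilon_*$. Otherwise $\varepsilon=h$ and $A\eta\le C\eta$. In both cases $\varepsilon\le h^\beta+\varepsilon_*$. □

**Lemma 3.5.** *If $c_0$ is small enough, then $\int(d\nu_s/d\mu)^2d\mu\le n^{1/4}$ for every $s$. Moreover, the selected pairs are within total variation distance $n^{-1/10}$ of independent pairs whose curves have the prescribed laws and whose responses have the conditional laws $F^z$.*

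*Proof.* For $0<\sigma\le1$, the squared $L^2$ norm of the density of $N(b,\sigma^2)$ with respect to $N(0,1)$ is
$$\{\sigma^2(2-\sigma^2)\}^{-1/2}\exp\{b^2/(2-\sigma^2)\}.\tag{3.4}$$
The measure $\nu_s$ is the law of $Z(u)$, where $0\le u_j\le2^{-j/2}/4$ and at most $q$ of the $u_j$ are nonzero. Its coordinates are independent. By (H1) and (H2), $\sum_{k\le N}x_k^2/\lambda_k\le CN$ for all $N\ge1$.

For $k\le d_0$, standardization gives $\sigma^2=(1-u_0)^2\lambda_{d_0}/\lambda_k$ and $b^2=x_k^2/\lambda_k$. The logarithms of (3.4) over these coordinates sum to at most
$$\sum_{k\le d_0}\Big(C+\frac a2\log\frac{d_0}k+\frac{x_k^2}{\lambda_k}\Big)\le Cd_0.$$

In block $j$, $1\le j\le J$, we have $\sigma=1-u_j$ and $b^2=u_j^2x_k^2/\lambda_k$. Since $\sigma^2(2-\sigma^2)\ge1-4u_j^2$, this block contributes at most $Cu_j^22^jd_0$. The coordinates beyond block $J$ contribute nothing. The total is at most $C_2d_0$, with $C_2$ independent of $c_0$. Take $c_0=1/(4C_2)$.

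Now let $g=d\nu_s/d\mu$. Then $\int(g-\sqrt n)_+\,d\mu\le n^{-1/4}$. A marked curve has density proportional to $\min(g,\sqrt n)$, so its law is within $n^{-1/4}$ of $\nu_s$. Each curve is marked with probability at least $1/(2\sqrt n)$, so a group contains no mark with probability at most $\exp(-n^{2/5}/4)$. The marks are independent of the responses given the curves. Summing over at most $n^{1/10}$ independent groups proves the second assertion. □

The factor $\ell^{-1/2}$ in $\eta_K$, obtained in the next lemma, is what places the threshold at $\beta=2$.

**Lemma 3.6.** *For $f\in\mathcal C^\beta(L)$ and $2q\le K\le\ell$, the distance from $f$ to $\mathcal P$ in $L^2(\nu_s)$ is at most $C\eta_K$.*

*Proof.* Let $\bar z$ be the mean of $\nu_s$ and $\sigma_k^2$ its coordinate variances. Since $\sigma_k^2\le\lambda_{\max(k,d_0)}$,
$$\sum_k\sigma_k^2\le Ch^2,\qquad\max_k\sigma_k^2\le Ch^2/\ell.$$
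Put $G(\xi)=f(\bar z+\sum_{k\le N}\sigma_k\xi_ke_k)$. Replacing $f$ by $G$ costs at most $L^2\sum_{k>N}\lambda_k\le C\ell^{-a\beta-1}\le C\eta_K^2$ in squared norm.

For a bounded $q$-linear form $T$, Bessel's inequality in the last argument gives
$$\sum_{k_1,\dots,k_q}\sigma_{k_1}^2\cdots\sigma_{k_q}^2\,T(e_{k_1},\dots,e_{k_q})^2\le C\,\frac{h^{2q}}\ell\,\|T\|^2.$$
Let $\xi'=r\xi+\sqrt{1-r^2}\,\xi''$, where $r=1-1/K$ and $\xi''$ is an independent copy of $\xi$. Apply the last inequality to the increment of $D^qf$. The Hölder condition and Jensen's inequality yield
$$\mathbb E|\nabla^qG(\xi)-\nabla^qG(\xi')|^2\le C\frac{h^{2q}}\ell\Big(\frac{h^2}K\Big)^{\beta-q},$$
where $|\cdot|$ is the Euclidean norm of the array of partial derivatives.

Let $G=\sum_kG_k$ be the Hermite expansion by total degree. The array $\nabla^qG_k$ has Hermite degree $k-q$ and mean squared norm $\frac{k!}{(k-q)!}\mathbb EG_k^2$. The left side above is therefore
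$$2\sum_{k\ge q}(1-r^{k-q})\frac{k!}{(k-q)!}\,\mathbb EG_k^2\ \ge\ cK^q\sum_{k>K}\mathbb EG_k^2.$$
Thus $\sum_{k>K}\mathbb EG_k^2\le C\eta_K^2$. □

**Lemma 3.7.** *Under (H3), (H4) and exact sampling from $\nu_s$, we have $\mathbb E\|\widehat t_s-t_\alpha\|_{L^2(\nu_s)}^2\le C\eta_K^2$.*

*Proof.* For $v\in[0,1]$,
$$\mathbb E\big[\rho_\alpha(Y-v)-\rho_\alpha(Y-t_\alpha(z))\mid X=z\big]=\int_{t_\alpha(z)}^v(F^z(y)-\alpha)\,dy.$$
By (H3), this lies between $f_0(v-t_\alpha(z))^2/2$ and $f_1(v-t_\alpha(z))^2/2$.

The projection of $t_\alpha$ on $\mathcal P$ has norm at most one. By Lemma 3.6, the truncated net therefore contains a function with excess expected loss at most $C\eta_K^2$.

The losses lie in $[0,1]$. By Hoeffding's maximal inequality, the expected largest difference between empirical and expected loss over the net is at most
$$C\{p\log(3/\eta_K)/M_K\}^{1/2}\le C\eta_K^2.$$
So the empirical minimizer has mean excess loss at most $C\eta_K^2$. The lower quadratic bound finishes the proof. □

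### 3.3 Lemmas for the lower bounds

We use the following fact several times. If $0<b\le1$, then
$$\sup_z\|D^jf(z)\|\le Hb^{\beta-j}\quad(0\le j\le q+1)\quad\Longrightarrow\quad f\in\mathcal C^\beta(2H).\tag{3.5}$$
It follows by treating $\|z-z'\|\le b$ and $\|z-z'\|>b$ separately.

**Lemma 3.8.** *For each $\eta\in(0,1]$ there is a nonrandom $\tau\in\mathcal C^\beta(1)$, with $|\tau|\le1$, such that*
$$\tau(x)\ge c\,\Omega(\eta),\qquad\mathbb P\Big(\max_{i\le n}|\tau(X_i)|\le\eta\Big)\ge1-2/n.$$

*Proof.* It suffices to give one function for each term of $\Omega(\eta)$. The constant function $\eta$ handles the middle term.

For a large integer $N$, let $g$ be the projection of $x$ on the coordinates $N<k\le2N$, normalized to unit length. Then $\langle g,x\rangle\asymp N^{(1-a)/2}$ and $\operatorname{Var}\langle g,X\rangle\le\lambda_N$. With probability at least $1-2/n$,
$$\max_i|\langle g,X_i\rangle|\le2\sqrt{\lambda_N\ell}.$$
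For the third term of $\Omega(\eta)$, take $N=\lceil(\sqrt\ell/\eta)^{2/a}\rceil$ and $\tau(z)=c\sin\langle g,z\rangle$.

For the first term, take $N=\lceil C\ell\rceil$, with $C$ so large that $b=\langle g,x\rangle\ge4\sqrt{\lambda_N\ell}$. Then $b\asymp h$. Let $\chi$ be smooth and compactly supported, with $\chi=0$ on $[-1/2,1/2]$ and $\chi(1)=1$. The function $\tau(z)=cb^\beta\chi(\langle g,z\rangle/b)$ vanishes at every $X_i$ on the event above.

In both cases, (3.5) gives $\tau\in\mathcal C^\beta(1)$ when $c$ is small. □

Fix a smooth function $\Lambda:[0,1]\to[0,1]$ that vanishes near $0$ and $1$ and equals one on an open interval containing $\alpha$ and $y_0$. Define
$$G_{w,v}(y)=y+\{w(y-\alpha)-(1+w)v\}\Lambda(y).\tag{3.6}$$
Near $\alpha$, this equals $\alpha+(1+w)(y-\alpha-v)$. Hence there is $c_*\in(0,L/2]$ such that, for $|w|,|v|\le2c_*$, the function $G_{w,v}$ is a distribution function satisfying (H3), with $\alpha$-quantile $\alpha+v$.

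The *null model* is $F^z=G_{0,0}$, under which the responses are uniform. We use Le Cam's inequality in the following form. Suppose that every alternative has its target at distance at least $\Delta$ from the null target. Suppose also that the law of the observations under some mixture of the alternatives is within total variation distance $1/2$ of the null law. Then the maximal quadratic error is at least $\Delta^2/16$.

**Lemma 3.9.** *For $1\le m\le n$, over the models satisfying (H3), (H4) and (H5) together, the minimax quadratic errors for $t_\alpha(x)$ and for $F^x(y_0)$ are at least $c\,\Omega(m^{-1/2})^2$.*

*Proof.* Take $\tau$ from Lemma 3.8 with $\eta=m^{-1/2}$, and let $F^z=G_{0,c\tau(z)}$ with $c\le c_*$. This model satisfies the three hypotheses. Both targets differ from their null values by $c\tau(x)$.

The Kullback–Leibler divergence of $G_{0,v}$ from $G_{0,0}$ is at most $v^2\int(\Lambda')^2$. Condition on curves with $\max_i|\tau(X_i)|\le\eta$. By the chain rule, any $m$ sequential requests give divergence at most $c^2\int(\Lambda')^2$. For small $c$, the inequalities of Pinsker and Le Cam give the result. □

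The last lemma shows that the quantile can also conceal a perturbation much larger than $m^{-1/2}$.

**Lemma 3.10.** *For $3\le m\le n$,*
$$R_Q(n,m)\ge c\,\Omega\Big(\frac{h^\beta}{(\log m)^{\beta/2}\sqrt{\ell\log\ell}}\Big)^2.$$

*Proof.* **Step 1: the curves are separated.** Put $d=\lceil10\ell\rceil$ and
$$u(z)=(d\lambda_d)^{-1/2}(z_{d+1},\dots,z_{2d})\in\mathbb R^d.$$
Chernoff's bound gives $\mathbb P(\chi_d^2\ge4d)\le n^{-3}$ and $\mathbb P(\chi_d^2\le d/4)\le n^{-3}$. The ratio $\lambda_{2d}/\lambda_d$ is bounded below. So there is $c_1\in(0,1)$ such that, with probability at least $1-1/n$,
$$|u(X_i)|\le2\quad\text{for all }i,\qquad|u(X_i)-u(X_j)|^2\ge c_1\quad\text{for all }i\ne j.\tag{3.7}$$

**Step 2: a smooth random function.** Put $K=(12/c_1)\log m$. Independently of the curves, let $\zeta$ be a centered Gaussian field on $\mathbb R^d$ with smooth paths and covariance $\exp(-K|u-u'|^2/2)$. If $\omega\sim N(0,KI_d)$, the spectral representation and Hölder's inequality give
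$$\operatorname{Var}D^j\zeta(u)(v_1,\dots,v_j)=\mathbb E\prod_{i\le j}\langle\omega,v_i\rangle^2\le C_jK^j\prod_{i\le j}|v_i|^2.$$

For $0\le j\le q+1$, consider the process $K^{-j/2}D^j\zeta(u)(v_1,\dots,v_j)$, indexed by $|u|\le3$ and $|v_i|\le1$. Its variance is bounded. By the last display at orders $j$ and $j+1$, its canonical distance is at most
$$C\Big(\sqrt K\,|u-u'|+\sum_i|v_i-v_i'|\Big).$$
Its covering number at radius $r$ is thus at most $(C\sqrt K/r)^{(j+1)d}$. Dudley's inequality [8] bounds the expected oscillation by a constant times the integral of the square root of the logarithm of this number. Hence the expected supremum of the absolute value is at most $C\sqrt{d\log K}\le C\sqrt{\ell\log\ell}$.

Choose a smooth $\chi_0:\mathbb R\to[0,1]$ equal to one on $[0,4]$ and to zero on $[9,\infty)$. Set
$$\varphi(z)=\chi_0(|u(z)|^2)\,\zeta(u(z)),\qquad b=h/\sqrt K.$$
The derivatives of $u\mapsto\chi_0(|u|^2)$ have operator norms bounded independently of $d$, and $d\lambda_d\asymp h^2$. By Markov's inequality and the product rule, there is an event $E$, depending only on $\zeta$ and of probability at least $9/10$, on which
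$$|\varphi(x)|\le10,\qquad\sup_z\|D^j\varphi(z)\|\le C\sqrt{\ell\log\ell}\;b^{-j}\quad(0\le j\le q+1).$$
Put $\eta=c_2b^\beta/\sqrt{\ell\log\ell}$, with $c_2$ a small constant. By (3.5), on $E$ we have $\eta\varphi\in\mathcal C^\beta(L/2)$ and $|\eta\varphi|\le c_*$.

**Step 3: the alternatives.** Take $\tau$ from Lemma 3.8 for this $\eta$. With $\xi\sim N(0,1)$, put
$$T=c_*/\eta,\qquad\vartheta=\frac{\mathbb P(|\xi|\le T)}{\mathbb E[\xi\sin\xi\,;\,|\xi|\le T]}.$$
As $n\to\infty$, we have $T\to\infty$ uniformly in $m$, so $\vartheta\to\sqrt e$. Thus $0<\vartheta<2$ for large $n$.

Let $\theta(z)$ be $c_*\tau(z)/\eta$ truncated to $[-c_*,c_*]$. Define
$$v(z)=c_*\tau(z)+\eta\varphi(z),\qquad w(z)=-\vartheta\,\theta(z)\sin\varphi(z),\qquad F^z=G_{w(z),v(z)}.$$
On $E$, this model satisfies (H3). Its quantile is $\alpha+v$, so it also satisfies (H4). Since $\tau(x)\ge ch^\beta$ and $\eta=o(h^\beta)$,
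$$t_\alpha(x)-\alpha\ge c_*\tau(x)-10\eta\ge c\,\Omega(\eta).\tag{3.8}$$
We mix these models according to the law of $\zeta$ given $E$.

**Step 4: an exact cancellation.** Fix curves that satisfy (3.7) and $\max_i|\tau(X_i)|\le\eta$. This excludes an event of probability at most $3/n$. Write $\theta_i=\theta(X_i)$ and $\zeta_i=\varphi(X_i)=\zeta(u(X_i))$, so that $v(X_i)=\eta(\theta_i+\zeta_i)$.

Consider an auxiliary experiment in which $\zeta$ is not conditioned on $E$. Given $\zeta$, the responses are independent. If $|\zeta_i|\le T$, then $Y_i$ has law
$$G_{-\vartheta\theta_i\sin\zeta_i,\ \eta(\theta_i+\zeta_i)};$$
otherwise $Y_i$ is uniform. On $E$ this is the model of Step 3. The auxiliary experiment is therefore within total variation distance $1/10$ of our mixture.

Suppose for a moment that the $\zeta_i$ are replaced by independent $N(0,1)$ variables. Symmetry gives $\mathbb E[\sin\xi\,;\,|\xi|\le T]=0$, and the definition of $\vartheta$ gives
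$$\mathbb E\big[(1-\vartheta\theta_i\sin\xi)(\theta_i+\xi)\,;\,|\xi|\le T\big]=\theta_i\,\mathbb P(|\xi|\le T)-\vartheta\theta_i\,\mathbb E[\xi\sin\xi\,;\,|\xi|\le T]=0.$$
Both perturbations in (3.6) thus average to zero. The responses are then independent and exactly uniform, as in the null model.

**Step 5: $m$ requests cannot detect the dependence.** The actual $\zeta_i$ have unit variance. By (3.7), their correlations lie between $0$ and $\varrho=e^{-Kc_1/2}=m^{-6}$.

We may assume that exactly $m$ distinct responses are requested. Generate each $Y_i$ from $\zeta_i$ and an independent uniform variable. Condition on these uniform variables and on the randomization of the procedure. Each requested index is then a function of the values of $\zeta$ at the earlier indices.

Given the vector $s$ of earlier values, the next value has the usual Gaussian conditional law $N(\bar s,\sigma^2)$, where
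$$\bar s=r^{\top}\Sigma^{-1}s,\qquad1-\sigma^2=r^{\top}\Sigma^{-1}r.$$
Here $\Sigma$ is the covariance matrix of the field at the earlier indices, and $r$ is the vector of covariances with the new index. We have $\|\Sigma-I\|\le m\varrho\le1/2$ and $|r|^2\le m\varrho^2$. Therefore $\sigma^2\ge1/2$ and
$$\mathrm{KL}\big(N(0,1)\,\|\,N(\bar s,\sigma^2)\big)\le\bar s^2+1-\sigma^2\le4m\varrho^2|s|^2+2m\varrho^2.$$
In the independent experiment, $\mathbb E|s|^2\le m$. By the chain rule, its divergence from the auxiliary experiment is at most $6m^3\varrho^2=6m^{-9}$. Pinsker's inequality bounds their total variation distance by $1/10$.

Altogether, the mixture is within $1/5+3/n\le1/2$ of the null law. Le Cam's inequality and (3.8) complete the proof. □

**Remark 3.11.** The separation persists if the conditional density is also required to be Hölder continuous in the curve with a small exponent $b_1$, as in hypothesis (H9) of [5].

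In Step 3, take $\tau$ at level $\eta'=\eta^{1/(1-b_1)}$ and truncate $\theta$ at $\pm c_*\eta'/\eta$. Then $w$ is bounded by $C\eta'/\eta$ and has Lipschitz constant at most $C/\eta$. Its $b_1$-Hölder constant is therefore at most $C(\eta')^{1-b_1}/\eta=C$. So $F^z(y)$ and its density are $b_1$-Hölder in $z$ and Lipschitz in $y$, with a constant independent of $n$.

Steps 4 and 5 are unchanged, and they give the lower bound $c\,\Omega(\eta')^2$ over this smaller class. An error of order $r_n$ then requires
$$(\log m)^\beta\log\ell\ge c\,\ell^{\,\beta-2-b_1(a\beta-1)}.$$
For $0<b_1<(\beta-2)/(a\beta-1)$, no budget equal to a power of $\log n$ satisfies this.

## 4 Application to Brownian curves

Let $X$ be Brownian motion in $L^2[0,1]$. Then $\lambda_k=\{\pi(k-1/2)\}^{-2}$, so $a=2$, and the results apply at almost every path $x$. The table gives the number of responses needed to retain the full-sample order $r_n=\ell^{-\beta}$. Its last column gives the quantile error when $m=\lceil\ell^{C}\rceil$, for any fixed $C\ge C_0$.

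| $\beta$ | $r_n$ | Budget for a smooth distribution function | Budget for a smooth quantile | $R_Q(n,\lceil\ell^C\rceil)$ |
|---|---|---|---|---|
| 2 | $\ell^{-2}$ | $\asymp\ell^3$ | between $c\ell^3$ and $\ell^{C_0}$ | $\asymp\ell^{-2}$ |
| 3 | $\ell^{-3}$ | $\asymp\ell^5$ | $\exp(\ell^{1/3+o(1)})$ | $\ell^{-5/2+o(1)}$ |
| 4 | $\ell^{-4}$ | $\asymp\ell^7$ | $\exp(\ell^{1/2+o(1)})$ | $\ell^{-3+o(1)}$ |

Every budget in the table is $n^{o(1)}$, and this saving comes from choosing the curves. Suppose instead that the $m$ responses are selected completely at random. Since $\mu$ is known, the remaining curves carry no information. Corollary 3.3, applied with sample size $m$, then gives error of order $(\log m)^{-\beta}$ for both problems. Retaining the order $r_n$ in that case requires $m\ge n^c$ for some $c>0$.

These statements are asymptotic. We have not optimized the constants or tested the estimators on data.

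## 5 Conclusions

For Gaussian curves under (H1)–(H3), a smooth conditional quantile and an equally smooth conditional distribution function have quadratic errors of the same order when no response is missing. They do not tolerate the same amount of missingness. The distribution function needs of the order of $(\log n)^{a\beta-1}$ well-chosen responses. The quantile needs at most a power of $\log n$ when $1<\beta\le2$, and $\exp\{(\log n)^{1-2/\beta+o(1)}\}$ when $\beta>2$. The cause is that fluctuations of the quantile can be correlated with the height of the conditional density, so averaging the responses does not remove them.

Some questions remain open. For $\beta>2$, the bounds (3.1) and (3.2) can differ by a power of $\log\log n$. We have not determined the order of $R_Q(n,m)$ for $m<\ell^{C_0}$, nor the smallest sufficient power of $\log n$ when $\beta\le2$. Finally, the estimators use the law of the curves and the smoothness $\beta$, and adaptation to both remains to be studied.

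## References

[1] B. Adcock, M. Griebel and G. Maier, *The sample complexity of learning Lipschitz operators with respect to Gaussian measures*, arXiv:2410.23440 (2024).

[2] J. Barrientos-Marin, F. Ferraty and P. Vieu, *Locally modelled regression and functional data*, J. Nonparametr. Stat., **22** (2010), 617–632.

[3] A. Berlinet, A. Elamine and A. Mas, *Local linear regression for functional data*, Ann. Inst. Statist. Math., **63** (2011), 1047–1075.

[4] P. Bizeul and B. Klartag, *Entropy and learning of Lipschitz functions under log-concave measures*, arXiv:2509.10355 (2025).

[5] W. Bouabsa, *Quadratic error of the conditional quantile for functional data in the local linear estimation with missing at random*, Applied Sciences, **24** (2022), 12–24.

[6] G. Chagny and A. Roche, *Adaptive and minimax estimation of the cumulative distribution function given a functional covariate*, Electron. J. Stat., **8** (2014), 2352–2404.

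[7] P. Chaudhuri, *Nonparametric estimates of regression quantiles and their local Bahadur representation*, Ann. Statist., **19** (1991), 760–777.

[8] R. M. Dudley, *The sizes of compact subsets of Hilbert space and continuity of Gaussian processes*, J. Funct. Anal., **1** (1967), 290–330.

[9] S. Efromovich, *Nonparametric regression with responses missing at random*, J. Statist. Plann. Inference, **141** (2011), 3744–3752.

[10] G. Elfving, *Optimum allocation in linear regression theory*, Ann. Math. Statist., **23** (1952), 255–262.

[11] F. Ferraty, A. Laksaci and P. Vieu, *Estimating some characteristics of the conditional distribution in nonparametric functional models*, Stat. Inference Stoch. Process., **9** (2006), 47–76.

[12] F. Ferraty and S. Nagy, *Scalar-on-function local linear regression and beyond*, Biometrika, **109** (2022), 439–455.

[13] M. Jirak, A. Kneip, A. Meister and M. Pahl, *Nonparametric local polynomial regression for functional covariates*, arXiv:2504.05819 (2025).

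[14] Y. Liu, *Sharp minimax rates for learning Lipschitz operators under product measures*, arXiv:2612.00555 (2026).

[15] A. Mas, *Lower bound in regression for functional data by representation of small ball probabilities*, Electron. J. Stat., **6** (2012), 1745–1778.

[16] P. Massart, *The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality*, Ann. Probab., **18** (1990), 1269–1283.

[17] A. Meister, *Optimal classification and nonparametric regression for functional data*, Bernoulli, **22** (2016), 1729–1744.

[18] J. Robins, E. Tchetgen Tchetgen, L. Li and A. van der Vaart, *Semiparametric minimax rates*, Electron. J. Stat., **3** (2009), 1305–1321.

[19] S. A. Smolyak, *Quadrature and interpolation formulas for tensor products of certain classes of functions*, Dokl. Akad. Nauk SSSR, **148** (1963), 1042–1045.

[20] C. J. Stone, *Optimal rates of convergence for nonparametric estimators*, Ann. Statist., **8** (1980), 1348–1360.

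[21] Q. Yan, H. Li and C. Niu, *Optimal subsampling for functional quantile regression*, arXiv:2205.02718 (2022).
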